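# A Short Proof of the Bayes Risk Bound for Distributed Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhaniyogi, Li, Savitsky and Srivastava bounded the Bayes $L_2$-risk of distributed kriging (DISK) using three truncations of the eigenexpansion and a moment inequality for random matrices. We give a short, self-contained proof that needs neither. The bias and both variance terms are expressed through one operator, the subset posterior covariance. This operator is controlled by cutting a subset into blocks and applying Markov's inequality and a union bound. Only fourth moments of the eigenfunctions are used, the truncation errors disappear, and the remainder becomes exponentially small. The original convergence rates therefore hold with more subsets. We also show that one of the three original component bounds omits a scale factor, and we supply it. The original bound on the total risk holds as stated.

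## 1. Introduction

Distributed kriging fits a Gaussian process (GP) model to $n$ spatial observations by splitting them into $k$ subsets of size $m$. Each subset likelihood is raised to the power $k$, and the resulting posteriors are merged through their Wasserstein barycenter. The main theorem of Guhaniyogi et al. (2017, Section 3.4), henceforth GLSS, bounds the three components of the Bayes $L_2$-risk of this procedure. A second theorem converts these bounds into convergence rates and admissible ranges for $k$.

We prove these results in three steps. First, all three components are written in terms of the covariance operator of one subset posterior. Second, we show that the regularized empirical covariance of a subset is, with high probability, at least one third of its population counterpart. Third, this comparison is substituted into the formulas from the first step.

The simplification rests on the fact that only a *lower* bound on the empirical covariance is needed. A block of locations can only add to that covariance, so badly behaved blocks may be discarded. A variance calculation shows that a given block is unlikely to be bad, and independence makes it very unlikely that many are. The $r$th power in the remainder of GLSS, which they obtain from moments of order $2r$, comes here from the number of blocks.

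### 1.1 The Present Proof and Existing Analyses of Distributed Regression

GLSS adapt the analysis of divide-and-conquer kernel ridge regression by Zhang, Duchi and Wainwright (2015). For each component they project on $d$ eigenfunctions and control the interaction with the remaining ones. They also import a two-sided deviation bound that rests on a matrix moment inequality. A journal version appeared as Guhaniyogi et al. (2023); our comparisons refer to the arXiv text. Truncation also appears in Hadji, Hesselink and Szabó (2022), who treat rougher surfaces and coverage under bounded eigenfunctions, and in the work of Li, Lu and Zhang (2026) on a related inverse problem.

Operator methods avoid truncation. Hilbert–Schmidt estimates in terms of the effective dimension go back to Caponnetto and De Vito (2007), and Lin, Guo and Zhou (2017) applied them to distributed regression. The simplest analysis of ridge regression known to us is the exchangeability argument of Mourtada and Rosasco (2022). Our first step is the classical decomposition in their Lemma 1, with the posterior variance added. These results do not give the theorem of GLSS, however, because DISK regularizes each subset very weakly. For a kernel $C$ and noise variance $\tau^2$, the bounds of Mourtada and Rosasco applied to a subset carry the factor $1+k\sup_s C(s,s)/\tau^2$. Those of Lin, Guo and Zhou also deteriorate as $k$ grows.

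Our second step borrows the amplification device behind the median of means (Nemirovsky and Yudin, 1983), which Hsu and Sabato (2016) used to construct robust least squares estimators. Here the blocks occur only in the proof. The closest work is Mendelson (2021), who obtains lower bounds for quadratic empirical processes on a majority of blocks, for general function classes, using Talagrand's inequality. Oliveira (2016) obtains exponential lower tails when fourth and second moments are comparable in every direction. Our contribution is the observation that an elementary version of the block argument suffices for the whole DISK theorem. None of the results just cited is used in the proofs.

Section 2 fixes the model and the assumptions. Section 3 states the risk bounds and rates and compares them with those of GLSS. Section 4 discusses their scope. All proofs are in the supplementary material that follows it.

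## 2. Distributed Kriging in a GP-Based Spatial Model

Let the locations $s_1,\dots,s_n$ and a test location $s^*$ be independent draws from a distribution $\mathbb P_s$ on a domain $\mathcal D$. The responses are
$$
y(s_i)=w_0(s_i)+\epsilon_i,\qquad i=1,\dots,n,
$$
where the errors are independent of each other and of the locations, with mean zero and known variance $\tau^2>0$. The working likelihood is Gaussian and the prior on the surface is $\mathrm{GP}(0,C)$. As in the proofs of GLSS, $n=km$ and the data are split, without regard to their values, into $k$ disjoint subsets of size $m$.

For subset $j$, let $y_j$ and $w_{0j}$ be the vectors of responses and of true surface values. Let $C_{jj}$ be its kernel matrix, and let $c_j$ be the vector of covariances between its locations and $s^*$. Put
$$
a_j=\Big(C_{jj}+\frac{\tau^2}{k}I\Big)^{-1}c_j,\qquad v_j=C(s^*,s^*)-c_j^Ta_j .
$$
The $j$th subset posterior at $s^*$ is $N(a_j^Ty_j,v_j)$. The DISK posterior is the Gaussian law obtained by averaging these means and standard deviations. If $\overline w(s^*)$ is a draw from it, the Bayes $L_2$-risk $\mathbb E\{\overline w(s^*)-w_0(s^*)\}^2$ is the sum of
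$$
\begin{aligned}
\mathrm{bias}^2&=\mathbb E\Big\{\frac1k\sum_{j=1}^k a_j^Tw_{0j}-w_0(s^*)\Big\}^2,\\
\mathrm{var}_{\rm mean}&=\frac{\tau^2}{k^2}\sum_{j=1}^k\mathbb E\|a_j\|^2,\qquad
\mathrm{var}_{\rm DISK}=\mathbb E\Big(\frac1k\sum_{j=1}^k v_j^{1/2}\Big)^2 .
\end{aligned}\tag{1}
$$

Write the Mercer expansion as $C(s,s')=\sum_i\mu_i\phi_i(s)\phi_i(s')$. The sum runs over the positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and the $\phi_i$ are orthonormal in $L_2(\mathbb P_s)$. Let $\mathbb H$ be the reproducing kernel Hilbert space of $C$. We use the assumptions of GLSS.

- **A.1** $w_0\in\mathbb H$.
- **A.2** $\operatorname{tr}(C)=\sum_i\mu_i<\infty$.
- **A.3** For some $r\ge2$ and $\rho>0$, $\mathbb E|\phi_i(s)|^{2r}\le\rho^{2r}$ for all $i$.

We need A.3 only through its consequences $\mathbb E\phi_i^4\le\rho^4$ and $\rho\ge1$. Throughout,
$$
\lambda=\frac{\tau^2}{n},\qquad \gamma=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad \operatorname{tr}(C^d)=\sum_{i>d}\mu_i .
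$$

## 3. Bayes $L_2$-Risk of DISK

### 3.1 Upper bounds for the bias and the variances

All remainder terms are governed by the single number
$$
\delta=\inf_{q=0,1,2,\dots}\Big(\frac{432\,q\,\rho^4\gamma^2}{m}\Big)^{q},\qquad\text{with } 0^0=1 .
$$

**Theorem 3.1.** *Under A.1–A.3,*
$$
\begin{aligned}
\mathrm{bias}^2&\le(3\lambda+\mu_1\delta)\,\|w_0\|_{\mathbb H}^2,\\
\mathrm{var}_{\rm mean}&\le3\lambda\gamma+\tfrac14\min\{\operatorname{tr}(C),\,m\mu_1\}\,\delta,\\
\mathrm{var}_{\rm DISK}&\le3\lambda\gamma+\operatorname{tr}(C)\,\delta,\\
\mathrm{var}_{\rm mean}+\mathrm{var}_{\rm DISK}&\le6\lambda\gamma+\operatorname{tr}(C)\,\delta .
\end{aligned}\tag{2}
$$
*Moreover,*
$$
\delta\le\Big(\frac{21\sqrt t\,\rho^2\gamma}{\sqrt m}\Big)^{t}\quad\text{for every real }t\ge2,
\qquad
\delta\le\exp\Big(1-\frac{m}{1200\rho^4\gamma^2}\Big).\tag{3}
$$

To recover the main theorem of GLSS, recall their notation
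$$
b(m,d,r)=\max\Big\{\sqrt{\max(r,\log d)},\ \frac{\max(r,\log d)}{m^{1/2-1/r}}\Big\},\qquad
R_d=\Big\{\frac{A\rho^2\,b(m,d,r)\,\gamma}{\sqrt m}\Big\}^r,
$$
where $A$ is a universal constant. Also put
$$
\eta=\max\Big[1,\ \tfrac18\min\{\mu_1,\operatorname{tr}(C)/m\}\Big].
$$

**Corollary 3.1** (the main theorem of GLSS). *Under A.1–A.3, with $A=21$,*
$$
\mathrm{bias}^2\le8\lambda\|w_0\|_{\mathbb H}^2+\|w_0\|_{\mathbb H}^2\inf_{d\in\mathbb N}\Big[\frac{8}{\lambda}\rho^4\operatorname{tr}(C)\operatorname{tr}(C^d)+\operatorname{tr}(C)R_d\Big],\tag{4}
$$
$$
\begin{aligned}
\mathrm{var}_{\rm mean}\le{}&\frac{2n+4\|w_0\|_{\mathbb H}^2}{k}\inf_{d\in\mathbb N}\Big[\Big\{\frac{12}{\lambda}\rho^4\operatorname{tr}(C)+1\Big\}\operatorname{tr}(C^d)+\eta R_d\Big]\\
&+12\lambda\gamma+\frac{12\lambda}{k}\|w_0\|_{\mathbb H}^2,
\end{aligned}\tag{5}
$$
$$
\mathrm{var}_{\rm DISK}\le3\lambda\gamma+\inf_{d\in\mathbb N}\Big[\Big\{\frac4\lambda\operatorname{tr}(C)+1\Big\}\operatorname{tr}(C^d)+\operatorname{tr}(C)R_d\Big].\tag{6}
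$$
*The Bayes $L_2$-risk is at most the sum of the three right-hand sides, even when $\eta$ is replaced by $1$.*

The only difference from the statement of GLSS is the factor $\eta$ in (5), where they have $1$. It equals $1$ whenever $\mu_1\le8$ or $m\ge\operatorname{tr}(C)/8$. Their proof of (5) at one point bounds a squared $L_2$-norm by a squared $\mathbb H$-norm, which in general costs a factor $\mu_1$. Some correction is unavoidable.

**Proposition 3.1.** *For every value of $A$, there is a model satisfying A.1–A.3 in which (5), with $\eta$ replaced by $1$, is false.*

### 3.2 Convergence rates and the number of subsets

The exponential bound in (3) gives a simple rule for choosing $k$.

**Theorem 3.2.** *Assume A.1–A.3, where $r=2$ is allowed. If $m\ge1200\rho^4\gamma^2\log n$, then the Bayes $L_2$-risk is at most*
$$
\frac{\tau^2}{n}\big(3\|w_0\|_{\mathbb H}^2+6\gamma\big)+\frac en\big\{\mu_1\|w_0\|_{\mathbb H}^2+\operatorname{tr}(C)\big\}.\tag{7}
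$$
*In particular, for a fixed model there is $c_0>0$ such that, as $n\to\infty$:*

1. *if $C$ has finite rank and $k\le c_0\,n/\log n$, the risk is $O(n^{-1})$;*
2. *if $\mu_i\le c_1\exp(-c_2i^\kappa)$ with $c_1,c_2,\kappa>0$, and $k\le c_0\,n/(\log n)^{1+2/\kappa}$, the risk is $O\{(\log n)^{1/\kappa}/n\}$;*
3. *if $\mu_i\le c_1i^{-2\nu}$ with $\nu>1$, and $k\le c_0\,n^{1-1/\nu}/\log n$, the risk is $O\{n^{-(2\nu-1)/(2\nu)}\}$.*

The second theorem of GLSS gives the same rates for $r>4$. Up to constants and logarithmic factors, it requires $k\le n^{(r-4)/(r-2)}$ in the first two cases. In the third it requires $\nu>(r-1)/(r-4)$ and
$$
k\le n^{\frac{r-4}{r-2}-\frac{r-1}{(r-2)\nu}} .
$$
These exponents are strictly smaller than $1$ and $1-1/\nu$, respectively, so Theorem 3.2 contains that result.

Under fourth moments alone, the condition on $m$ has the right order.

**Proposition 3.2.** *For every integer $d\ge2$ there are a design distribution, a kernel of rank $d$ and a surface $w_0$ satisfying A.1–A.3 with $r=2$, $\rho^4=7$ and $\mu_1=\|w_0\|_{\mathbb H}=1$, such that for all $m$, $k$ and $\tau^2$,*
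$$
\mathrm{bias}^2\ge\exp(-3m/\gamma^2).
$$

In these models, a risk of at most $n^{-a}$ forces $m\ge(a/3)\gamma^2\log n$.

## 4. Discussion

The risk bounds for DISK follow from one operator inequality on one subset, and that inequality follows from a second-moment estimate on independent blocks. We have not optimized the numerical constants. Proposition 3.2 concerns the worst case, and stronger assumptions on the eigenfunctions may allow smaller subsets.

The kernel is arbitrary, so a regression term $x(s)^T\beta$ with an independent $N(\mu_\beta,\Sigma_\beta)$ prior can be included as in GLSS. One subtracts the prior mean $x(s)^T\mu_\beta$, adds $x(s)^T\Sigma_\beta x(s')$ to the kernel, and imposes A.1–A.3 on the resulting surface and kernel. Like the original theorem, our results treat the covariance parameters as known and do not address the coverage of credible sets.

---

# Supplementary Material

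## S1. Proofs of the Results in Section 3

For bounded self-adjoint operators, $U\preceq V$ means that $V-U$ is positive semidefinite. The Hilbert–Schmidt norm is written $\|\cdot\|_F$, and it dominates the operator norm.

### S1.1 Proof of Theorem 3.1

#### S1.1.1 First step: reduction to the subset posterior covariance

Define $z(s)=\{\mu_i^{1/2}\phi_i(s)\}_i\in\ell^2$. Then $C(s,s')=z(s)^Tz(s')$, and A.1 gives $w_0(s)=z(s)^T\theta$ with $\|\theta\|=\|w_0\|_{\mathbb H}$. Fix a subset $j$, and let $Z:\ell^2\to\mathbb R^m$ have as its rows the vectors $z(s)^T$ at the locations of that subset. Put
$$
M=\mathbb E\,z(s)z(s)^T=\operatorname{diag}(\mu_i),\qquad \widehat M=\frac1mZ^TZ,\qquad P=\lambda(\widehat M+\lambda I)^{-1}.
$$
Then $0\preceq P\preceq I$, and $I-P=\widehat MP/\lambda$ has rank at most $m$.

Write $z_*=z(s^*)$. We have $C_{jj}=ZZ^T$, $c_j=Zz_*$, $w_{0j}=Z\theta$ and $\tau^2/k=m\lambda$. The identity $(ZZ^T+m\lambda I)^{-1}Z=Z(Z^TZ+m\lambda I)^{-1}$ gives
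$$
a_j=\frac{ZPz_*}{m\lambda},\qquad Z^Ta_j=(I-P)z_* .
$$
Consequently,
$$
a_j^Tw_{0j}-w_0(s^*)=-z_*^TP\theta,\qquad \frac{\tau^2}{k}\|a_j\|^2=z_*^T(P-P^2)z_*,\qquad v_j=z_*^TPz_* .\tag{S1}
$$
Insert these in (1), bound each square of an average by the average of the squares, and integrate over $s^*$. The subsets are identically distributed, so
$$
\mathrm{bias}^2\le\mathbb E\,\theta^TPMP\theta,\qquad
\mathrm{var}_{\rm mean}=\mathbb E\operatorname{tr}\{M(P-P^2)\},\qquad
\mathrm{var}_{\rm DISK}\le\mathbb E\operatorname{tr}(MP).\tag{S2}
$$

#### S1.1.2 Second step: a lower bound for the empirical covariance

**Lemma S1.** *The event $\mathcal E=\{M+\lambda I\preceq3(\widehat M+\lambda I)\}$ satisfies $\mathbb P(\mathcal E^c)\le\delta$.*

*Proof.* Fix an integer $q\ge1$. We must show that $\mathbb P(\mathcal E^c)\le(432q\rho^4\gamma^2/m)^q$. If $\gamma\le2/3$, then $\mu_1\le2\lambda$ and $\mathcal E$ always holds. If $\gamma>2/3$ and $m<3q$, the claimed bound exceeds $1$. So assume $m\ge3q$.

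Let $u(s)=(M+\lambda I)^{-1/2}z(s)$. By Cauchy–Schwarz, $\mathbb E\phi_i^2\phi_h^2\le\rho^4$, and hence
$$
\mathbb E\|uu^T\|_F^2=\mathbb E\Big(\sum_i\frac{\mu_i}{\mu_i+\lambda}\phi_i^2\Big)^2\le\rho^4\gamma^2 .
$$
For a block $B$ of observations in the subset, let $\widehat M_B$ be the average of $z(s)z(s)^T$ over $B$. The operator
$$
\Delta_B=(M+\lambda I)^{-1/2}(\widehat M_B-M)(M+\lambda I)^{-1/2}
$$
is an average of $|B|$ independent centered copies of $uu^T$, so $\mathbb E\|\Delta_B\|_F^2\le\rho^4\gamma^2/|B|$. Call $B$ *good* if $\|\Delta_B\|_F\le1/3$, and *bad* otherwise. By Markov's inequality, $B$ is bad with probability at most $9\rho^4\gamma^2/|B|$. If $B$ is good, then $\Delta_B\succeq-I/3$, that is,
$$
\widehat M_B+\lambda I\succeq\tfrac23(M+\lambda I).
$$

Cut the subset into $3q$ blocks of size $L$ or $L+1$, where $L=\lfloor m/(3q)\rfloor\ge m/(6q)$. Suppose that fewer than $q$ blocks are bad. The bad blocks then contain at most $2qL$ observations and the good blocks at least $2qL$, so the good blocks hold at least half of the subset. Dropping the bad blocks gives
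$$
\widehat M+\lambda I=\sum_B\frac{|B|}{m}(\widehat M_B+\lambda I)\succeq\frac12\cdot\frac23\,(M+\lambda I),
$$
which is $\mathcal E$. Thus $\mathcal E$ can fail only if some $q$ blocks are all bad. The blocks are independent, so
$$
\mathbb P(\mathcal E^c)\le\binom{3q}{q}\Big(\frac{9\rho^4\gamma^2}{L}\Big)^q\le8^q\Big(\frac{54q\rho^4\gamma^2}{m}\Big)^q.\qquad\square
$$

#### S1.1.3 Third step: upper bounds for the three terms

On $\mathcal E$ we have $M+\lambda I\preceq3\lambda P^{-1}$. Multiplying by $P$ on both sides gives $PMP\preceq3\lambda P\preceq3\lambda I$. Taking inverses instead gives $P\preceq3\lambda(M+\lambda I)^{-1}$. Therefore, on $\mathcal E$,
$$
\theta^TPMP\theta\le3\lambda\|\theta\|^2,\qquad \operatorname{tr}\{M(P-P^2)\}\le\operatorname{tr}(MP)\le3\lambda\gamma .
$$
On $\mathcal E^c$ we use only that $0\preceq P\preceq2P-P^2\preceq I$, and that $P-P^2$ has eigenvalues in $[0,1/4]$ and rank at most $m$. These facts give
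$$
\theta^TPMP\theta\le\mu_1\|\theta\|^2,\qquad \operatorname{tr}\{M(P-P^2)\}\le\tfrac14\min\{\operatorname{tr}(C),m\mu_1\},
$$
$$
\operatorname{tr}(MP)\le\operatorname{tr}(MP)+\operatorname{tr}\{M(P-P^2)\}\le\operatorname{tr}(C).
$$
Substituting in (S2) and applying Lemma S1 proves (2).

For (3), put $x=432\rho^4\gamma^2/m$, so that $\delta=\inf_q(qx)^q\le1$. The choice $q=\lceil t/2\rceil\le t$ gives $\delta\le\min(1,tx)^q\le(tx)^{t/2}$. The choice $q=\lfloor1/(ex)\rfloor$ gives $\delta\le e^{-q}\le\exp\{1-1/(ex)\}$. Since $432<21^2$ and $432e<1200$, both bounds follow. $\square$

### S1.2 Proof of Corollary 3.1

Since $b(m,d,r)\ge\sqrt r$, taking $t=r$ in (3) gives $\delta\le R_d$ for every $d$. Also,
$$
\mu_1\le\operatorname{tr}(C),\qquad \tfrac14\min\{\operatorname{tr}(C),m\mu_1\}\le2m\eta=\frac{2n}{k}\,\eta .
$$
The first three lines of (2) now imply (4)–(6), because all additional terms there are nonnegative. For the total risk, add the first and fourth lines of (2). The first is at most the right-hand side of (4). The fourth is at most the right-hand side of (6) plus the term $12\lambda\gamma$ of (5), so $\eta$ plays no role. $\square$

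### S1.3 Proof of Theorem 3.2

The condition on $m$ and (3) give $\delta\le e/n$, so (7) follows from (2). For the three cases, use $\gamma\le d+\operatorname{tr}(C^d)/\lambda$, which holds for every $d$.

1. Taking $d$ equal to the rank gives $\gamma=O(1)$.
2. Taking $d=\lceil(2\log n/c_2)^{1/\kappa}\rceil$ gives $\operatorname{tr}(C^d)\le c_1e^{-c_2d^\kappa/2}\sum_ie^{-c_2i^\kappa/2}=O(1/n)$. Hence $\gamma=O\{(\log n)^{1/\kappa}\}$.
3. Taking $d=\lceil n^{1/(2\nu)}\rceil$ gives $\operatorname{tr}(C^d)=O(d^{1-2\nu})$. Hence $\gamma=O\{n^{1/(2\nu)}\}$.

In each case, for small enough $c_0$, the stated bound on $k$ implies $m=n/k\ge1200\rho^4\gamma^2\log n$. The rate then follows from (7). $\square$

### S1.4 Proof of Proposition 3.1

Take $n=m=k=1$, $\tau^2=1$ and $w_0=0$. Let $\mathcal D$ consist of two equally likely locations $s'$ and $s''$. Let $C$ have rank one, with eigenvalue $\mu\ge1$ and
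$$
\phi_1(s')=\mu^{-1/2},\qquad \phi_1(s'')=(2-1/\mu)^{1/2}.
$$
Then A.1–A.3 hold with $r=2$ and $\rho^2=2$. If the observed location is $s'$, then $\widehat M=\lambda=1$ and $P=1/2$. So (S2) gives $\mathrm{var}_{\rm mean}\ge\mu/8$.

For $d=1$ we have $\operatorname{tr}(C^d)=0$ and $b(1,1,2)=2$. Since $\gamma\le1$, it follows that $R_1\le16A^2$. With $\eta$ replaced by $1$, the right-hand side of (5) is thus at most $32A^2+12$, which is less than $\mu/8$ for large $\mu$. $\square$

### S1.5 Proof of Proposition 3.2

Let $\mathcal D=\{0\}\cup\{-1,1\}^d$. Give the origin mass $p=d^{-2}\le1/4$ and spread the remaining mass uniformly. Writing $\bar s$ for the average of the coordinates $s^{(1)},\dots,s^{(d)}$ of $s$, set
$$
\phi_i(0)=\sqrt d,\qquad \phi_i(s)=\frac{s^{(i)}-\bar s}{\sqrt{1-p}}\quad(s\ne0),\qquad i=1,\dots,d .
$$
Then $\mathbb E\phi_i\phi_h=pd+\mathbf 1(i=h)-1/d=\mathbf 1(i=h)$. Under the uniform law on the cube, $(s^{(i)}-\bar s)^2$ is at most $4$ and has mean at most $1$. Hence $\mathbb E\phi_i^4\le pd^2+4/(1-p)<7$.

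Take $\mu_1=\dots=\mu_d=1$, so that $M=I$, and take $\theta=d^{-1/2}(1,\dots,1)^T$. The surface $w_0=z^T\theta$ vanishes away from the origin. A subset misses the origin with probability $(1-p)^m$, and in that case $Z\theta=0$ and $P\theta=\theta$. Let $P_j$ be the operator $P$ of subset $j$. By (S1), Cauchy–Schwarz and $P\succeq0$,
$$
\mathrm{bias}^2=\mathbb E\Big\|\frac1k\sum_{j=1}^kP_j\theta\Big\|^2\ge\big(\mathbb E\,\theta^TP\theta\big)^2\ge(1-p)^{2m}\ge e^{-3m/d^2}.
$$
The last step uses $-\log(1-p)\le p/(1-p)\le4p/3$. Since $\gamma=d/(1+\lambda)\le d$, the claim follows. $\square$
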